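# SHARP MINIMAX RATES FOR LIPSCHITZ FUNCTIONALS OF SPARSELY SAMPLED GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovery of a bounded scalar Lipschitz functional when each of $m$ Gaussian training fields is read at only $d$ points, with Gaussian noise of known variance $\sigma^2\le1$. Labels have conditional variance at most one, and error is integrated over complete test fields. Let the covariance eigenvalues have order $j^{-\tau}$, $\tau>1$. Under domination and localization conditions met by periodic Matérn fields and elliptic Gaussian curves, the minimax squared risk has order

$$(\log m)^{-(\tau+1)}+d^{-(\tau+1)}+\frac{\sigma^2}{d\log m},$$

uniformly in $m\ge2$, $d$ and $\sigma$. Independent random locations attain this order, and adaptive locations cannot improve it. The middle term comes from exact non-identifiability. It is smaller by a factor $d$ than the lower bound for fixed sensors. For a known law in either example family, the risk is asymptotic to $\sigma^2/(d\log m)$, with constant one, whenever that term dominates. The upper rate extends to unknown Gaussian covariances below a known envelope and to known centered log-concave perturbations. The main tool compares a Poisson number of point readings with a white-noise observation of the whole field.

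## 1 INTRODUCTION

Training curves are often recorded at a few irregular times that change from one curve to the next. Each label still depends on the entire curve. A linear response can be recovered by pooling such data, since second moments determine it. A general Lipschitz response may involve interactions among more locations than any one record contains. We determine how much of the response this hides.

Anonymous (2026) proved that $m$ complete Gaussian inputs with eigenvalues of order $j^{-\tau}$ give squared risk of order $(\log m)^{-(\tau+1)}$ over the bounded Lipschitz class. That paper also gives a sharp law when training and test inputs pass through the same $d$ fixed sensors. It does not cover point readings, and it lists sensor selection as future work. Its sensor lower bounds concern the test input and hold even when the target is known. They therefore leave open how many measurements are needed for *training*.

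**The quantitative gap.** Consider a Brownian bridge, so that $\tau=2$, and put $L=\log(m+2)$. With $d$ cell averages of noise variance $\sigma^2$ at both stages, Anonymous (2026, Section 6.3) obtains squared risk of order

$$L^{-3}+d^{-2}+\sigma^2/d .$$

If the training sensors are fixed, the term $d^{-2}$ remains even with complete test curves (Section 4.1). With $d$ fresh random points per training curve and complete test curves, we prove that the order is

$$L^{-3}+d^{-3}+\sigma^2/(dL).$$

The number of readings needed for the full-input rate thus falls from order $L^{3/2}+\sigma^2L^3$ to order $L+\sigma^2L^2$. Our lower bounds show that no choice of points goes further. They allow the learner to see every label first and then place each reading adaptively.

Two constructions give the result. The first is a 1-Lipschitz functional of norm of order $d^{-(\tau+1)/2}$ whose conditional mean vanishes given *any* $d$ point values. The second is a stability inequality showing that no functional of larger order can be hidden in this way. The inequality is precise enough to identify the leading constant of the risk when reading noise dominates.

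Section 2 discusses earlier work. Sections 3–4 give the main theorems and the ideas behind them. Sections 5–6 contain extensions and examples, and Appendices A–E contain the proofs.

## 2 RELATED WORK

**Complete inputs.** Adcock, Maier and Parhi (2026) gave minimax bounds for Lipschitz operator learning. Hermite methods for this problem appear in Adcock, Griebel and Maier (2024) and Bizeul and Klartag (2025). Anonymous (2026) found the scalar rate, including adaptive exact queries. Liu (2026) determined the dependence on output dimension and treated deterministic designs, with complete inputs throughout. We use the full-input lower bound, the Hermite count and the sine witnesses of Anonymous (2026).

**Sparse functional data.** Covariance estimation from pooled pairs of readings is standard (Yao et al., 2005). Cai and Yuan (2011) showed that common and independent designs have different rates for mean estimation. Cai and Li (2026) and Yan and Yao (2026) give minimax theories for discretely observed functional *linear* regression. In finite dimension, Gaussian covariate noise leads to logarithmic rates (Fan and Truong, 1993). Limits on learning from a few attributes per example were studied by Ben-David and Dichterman (1998) and Bullins et al. (2016).

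**Comparing observation channels.** Samorodnitsky (2016) and Polyanskiy and Wu (2017) compare coordinatewise noise with random erasures. Chen and Eldan (2022) treat coordinate revelation and Gaussian observation in one framework. Lemma 4 is a comparison in this spirit for dependent point values. Its proof uses a Poisson interpolation of the kind in Franz and Leone (2003). Its conversion between sample count and precision has the form of the upper continuous approximation of Sollich and Halees (2002). We also use a log-convexity theorem of Klartag and Putterman (2021).

## 3 PROBLEM SETUP AND MAIN RESULTS

Let $\mathcal T$ be a compact metric space with a probability measure $\rho$ of full support, and let $H=L^2(\rho)$. The input $X$ is a centered random continuous function with law $\mu$ and covariance $\Sigma$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The target class is

$$\mathcal F=\{f:H\to[-1,1]:\ |f(x)-f(y)|\le\|x-y\|_H\ \text{for all }x,y\}.$$

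The pairs $(X_i,Y_i)$, $i\le m$, are iid, with $X_i\sim\mu$, $\mathbb E[Y_i\mid X_i]=f(X_i)$ and $\operatorname{Var}(Y_i\mid X_i)\le1$. The learner sees the labels, the locations $T_{ij}$ and the readings

$$U_{ij}=X_i(T_{ij})+\sigma\xi_{ij},\qquad j\le d.$$

The $\xi_{ij}$ are fresh independent standard Gaussians, and $\sigma\in[0,1]$ is known. We compare two experiments.

| Experiment | Locations |
|---|---|
| $\mathsf{iid}$ | All $T_{ij}$ are iid from $\rho$, independently of the pairs. |
| $\mathsf{ad}$ | After seeing all labels, the learner requests at most $d$ readings per field, in any order. Each request is a measurable function of the past and an independent seed. |

For an experiment $\mathsf B$, define

$$R^{\mathsf B}=\inf_{\widehat f}\sup\mathbb E\|\widehat f-f\|_\mu,\qquad Q^{\mathsf B}=\inf_{\widehat f}\sup\mathbb E\|\widehat f-f\|_\mu^2 .$$

The infima are over measurable procedures. The suprema are over $f\in\mathcal F$ and all label laws satisfying the two moment conditions. Put

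$$L=\log(m+2),\qquad r=L^{-(\tau+1)}+d^{-(\tau+1)}+\frac{\sigma^2}{dL}.\tag{1}$$

Fix $\tau>1$, $A\ge1$ and a known orthonormal basis $(e_j)$ of continuous functions satisfying $\sum_{j\le N}e_j(t)^2\le AN$ for all $t,N$. Let $\Lambda e_j=Aj^{-\tau}e_j$, and let $\Lambda_N$ be the leading $N\times N$ block. We identify $\operatorname{span}(e_1,\dots,e_N)$ with $\mathbb R^N$. A law on this space is *dominated* if it has a log-concave density with respect to $N(0,\Lambda_N)$. We use the following conditions.

**(H1) Domination.** For every $N$, the law of $(\langle X,e_j\rangle)_{j\le N}$ is dominated. For Gaussian $X$, it suffices that $\Sigma$ is injective and $\Sigma\preceq\Lambda$.

**(H2) Localization.** There is $B\ge1$ with the following property. For every $k\ge1$, there are $\zeta_1,\dots,\zeta_k\in H$ such that the continuous functions $\varphi_j=\Sigma\zeta_j$ are nonzero on pairwise disjoint sets, and

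$$(\langle\zeta_i,\Sigma\zeta_j\rangle)_{i,j}\preceq I_k,\qquad\|\varphi_j\|_H^2\ge k^{-\tau}/B,\qquad\|\zeta_j\|_H\le B^k .$$

**(H3) Flat directions.** For every $k$ and $\epsilon>0$, the range of $\Sigma$ contains $k$ functions that are orthonormal in $H$ and have sup norm at most $1+\epsilon$.

The examples of Section 6 satisfy all three conditions. For Gaussian laws, (H1) and (H2) imply that the eigenvalues of $\Sigma$ satisfy $\lambda_j\asymp j^{-\tau}$ (Appendix B.1).

**Theorem 1 (sharp rates from point readings).** *Let $\mu$ be a known Gaussian law satisfying (H1) and (H2). For all $m,d\ge1$, all $\sigma\in[0,1]$ and $\mathsf B\in\{\mathsf{iid},\mathsf{ad}\}$,*

$$Q^{\mathsf B}\asymp r,\qquad R^{\mathsf B}\asymp\sqrt r .$$

*The constants depend only on $\mu,\tau,A,B$.*

The full-input rate is therefore attainable exactly when $d\gtrsim L+\sigma^2L^\tau$. For fixed $\sigma>0$, the last term of (1) dominates in the window $L^{1/\tau}\ll d\ll L^\tau$. There the leading constant does not depend on the covariance.

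**Theorem 2 (exact constant when noise dominates).** *Fix a known Gaussian law satisfying (H1) and (H3). Along any sequence $(m,d,\sigma)$ with $0<\sigma\le1$, $\sigma^2d^\tau/L\to\infty$ and $\sigma^2L^\tau/d\to\infty$, both experiments satisfy*

$$Q^{\mathsf B}=(1+o(1))\frac{\sigma^2}{dL},\qquad R^{\mathsf B}=(1+o(1))\frac{\sigma}{\sqrt{dL}} .$$

Table 1: Squared risks under the hypotheses of the cited statements. Here $v$ bounds the sensor-noise operator norm, and $\gamma$ is defined in Section 5.2.

| Training input | Test input | Squared risk |
|---|---|---|
| Complete (Anonymous, 2026, Theorem 1) | Complete | $\asymp L^{-(\tau+1)}$ |
| $d$ fixed sensors with coverage (Anonymous, 2026, Corollary 6) | Same sensors | $\asymp L^{-(\tau+1)}+d^{-\tau}+v$ |
| $d$ fixed linear sensors (Section 4.1) | Complete | $\gtrsim d^{-\tau}$ |
| $d$ random or adaptive points (Theorem 1) | Complete | $\asymp r$ |
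| $d$ random or adaptive points (Corollary 7) | Linear sensors | $\asymp r+\gamma$ |

## 4 PROOF OVERVIEW

### 4.1 Comparison of designs

An adaptive learner can draw its locations from $\rho$. It therefore suffices to prove lower bounds for $\mathsf{ad}$ and upper bounds for $\mathsf{iid}$.

It matters that the locations vary between fields. Suppose that, under the hypotheses of Theorem 1, all fields pass through the same $d$ deterministic linear sensors. The span of the first $d+1$ eigenfunctions contains a unit vector $w$ such that $\langle X,w\rangle$ is independent of the readings. With noiseless labels, the targets $\pm\sin\langle x,w\rangle$ then give the same data law. The squared risk is at least $(1-e^{-2\lambda_{d+1}})/2\gtrsim d^{-\tau}$. This witness is taken from Anonymous (2026, Appendix I.12.3).

### 4.2 Lower bound via invisible functionals

Against varying locations, one target must be hidden from all designs at once. For a deterministic list $T$ of locations, let $U_T$ denote the readings of $X$.

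**Lemma 3 (invisible functional).** *Let $\mu$ be Gaussian and satisfy (H2). For each $d\ge1$, there is $f\in\mathcal F$ with $\|f\|_\mu\ge c\,d^{-(\tau+1)/2}$ such that $\mathbb E[f(X)\mid U_T]=0$ for every list $T$ of at most $d$ locations and every $\sigma\ge0$. The constant $c>0$ depends only on $\tau,B$.*

We start from a plane wave that oscillates along $2d$ disjointly supported directions. Any $d$ readings involve at most $d$ of these directions, so only interactions of order at most $d$ are visible. Those interactions have exponentially small total weight. They can be removed without changing the order of the norm or of the Lipschitz constant.

The noise term comes from periodic functions of finitely many linear scores, with frequency of order $\sqrt{dL}/\sigma$. Appendices A and B give the details.

### 4.3 Upper bound via comparison with white noise

In this subsection $X$ has a dominated law $\nu$ on $\mathbb R^N$, and $\sigma>0$. Set

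$$A_1=\tau A\int_0^\infty\frac{dx}{1+x^\tau/A},\qquad n(u)=\sigma^2u+A_1u^{1/\tau}.$$

**Lemma 4 (Poisson readings dominate white noise).** *Let $u>0$. Let $W_*$ consist of a Poisson number, with mean $n(u)$, of iid locations from $\rho$ together with their readings. Let $Z\sim N(0,I_N)$ be independent of $X$. For every bounded Borel $g$,*

$$\mathbb E\big(\mathbb E[g(X)\mid W_*]\big)^2\ \ge\ \mathbb E\big(\mathbb E[g(X)\mid X+u^{-1/2}Z]\big)^2 .$$

If $\|g\|_\nu=1$ and $\|\nabla g\|_\nu^2\le E$, the right side is at least $e^{-E/u}$. If $n(u)\le d/2$, replacing the Poisson number by $d$ costs at most $e^{-cd}$. For small noise we may take $u\asymp d^\tau$, so a signal survives as long as $E\lesssim d\cdot d^\tau$. This is the source of the exponent $\tau+1$.

Let $W$ consist of exactly $d$ iid locations and their readings, and write $\Pi g=\mathbb E[g(X)\mid W]$.

**Proposition 5 (stability).** *For $0<\epsilon\le1$, there is $C_\epsilon$, depending only on $\epsilon,\tau,A$, with the following property. If $d\ge C_\epsilon$ and $0<E\le d^{\tau+1}/C_\epsilon$, then every dominated $\nu$ and every bounded Lipschitz $g$ satisfy*

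$$\|g\|_\nu^2\le\frac{\|\nabla g\|_\nu^2}{E}+K\,\mathbb E(\Pi g)^2,\qquad K=2\exp\Big\{E\Big(\frac{(1+\epsilon)\sigma^2}{d}+\frac{C_\epsilon}{d^{\tau}}\Big)\Big\}.\tag{2}$$

By duality, (2) supplies statistics of one sparse record that estimate orthogonal coefficients of $f$. Their total squared bias is at most $1/E$, and each has variance at most $2K$. Taking $E$ to be a small multiple of $1/r$ makes both $K$ and the number of coefficients small powers of $m$. Appendices C and D give the proofs.

## 5 OTHER INPUT LAWS AND FINITE TEST SENSORS

### 5.1 Unknown covariance and log-concave inputs

**Theorem 6 (extensions of the upper bound).** *Fix $\tau,A$ and the basis $(e_j)$. For all $m,d\ge1$ and known $\sigma\in[0,1]$, squared risk at most $C(\tau,A)\,r$ is attainable in experiment $\mathsf{iid}$ in each of the following cases:*

1. *$\mu$ is any known law satisfying (H1).*
2. *$\mu$ is an unknown centered Gaussian law satisfying (H1). One estimator serves all such laws.*

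Case 1 includes a Brownian bridge reweighted by $\exp(-\int X^4)$, since marginalization preserves log-concavity. In case 2, the covariance is estimated from the same sparse records.

### 5.2 Finite test sensors

Suppose the test field is seen only through a known observation $V$, consisting of finitely many linear measurements plus independent Gaussian noise. The loss of a predictor $h$ is $\mathbb E(h(V)-f(X))^2$. Put $\gamma=\|\operatorname{Cov}(X\mid V)\|_{\mathrm{op}}$.

**Corollary 7 (separate training and test costs).** *Under the hypotheses of Theorem 1, with either training experiment, the minimax risk for this loss has order $r+\gamma$, uniformly in the test sensors.*

## 6 EXAMPLES

**Periodic Matérn fields.** On the unit torus of dimension $p$, take $\Sigma=(I-\Delta)^{-s}$ with any real $s>p/2$. Conditions (H1)–(H3) hold with $\tau=2s/p$, so every $\tau>1$ occurs.

**Elliptic Gaussian curves.** On $[0,1]$, let $\Sigma$ be the inverse of the Dirichlet operator $x\mapsto-(ax')'$, where $a$ is measurable and $0<a_{\min}\le a\le a_{\max}<\infty$. This is the family in Anonymous (2026, Section 6.3). Conditions (H1)–(H3) hold with $\tau=2$, and Theorem 6 covers unknown $a$ given $a_{\min}$. For this family, the floor $d^{-3}$ in experiment $\mathsf{iid}$ persists even with noiseless labels.

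Appendix E verifies these claims.

## 7 CONCLUSION

For Gaussian fields satisfying (H1) and (H2), changing the training locations from field to field lowers the resolution floor from at least $d^{-\tau}$ to $d^{-(\tau+1)}$. Adaptive placement gives no further gain in order. Under (H3), it does not improve the constant in the noise-dominated regime either.

Our estimator is an existence construction with no running-time guarantee. It uses the noise level and the envelope parameters, and the exact constant is proved only for a known law. The constant in the identifiability floor remains open.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. They have not been refereed or formally verified.

## A A TWO-POINT BOUND FOR ADAPTIVE READINGS

**Lemma A.1.** *Let $\mu$ be Gaussian, $f\in\mathcal F$ and $0\le\beta\le1/4$. Suppose $|\mathbb E[f(X)\mid U_T]|\le\beta$ almost surely for every deterministic list $T$ of at most $d$ locations. With $\chi=(e^{2m\beta^2}-1)^{1/2}$,*

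$$Q^{\mathsf{ad}}\ge(1-\chi)\|f\|_\mu^2,\qquad R^{\mathsf{ad}}\ge(1-\chi)\|f\|_\mu .$$

*Proof.* Fix a procedure. For $s\in\{-1,0,1\}$, let $\mathbb P_s$ use labels in $\{-1,1\}$ with conditional mean $sf(X_i)$. These label laws are admissible. On the space carrying the fields, labels, noises and seed,

$$d\mathbb P_s/d\mathbb P_0=\prod_i\big(1+sY_if(X_i)\big).$$

Under $\mathbb P_0$, the labels and seed are independent of the fields. Include them in the transcript. Given the transcript, the fields are independent, and each has the Gaussian conditional law it would have if its locations had been fixed in advance. This follows by induction: the next request is determined by the current transcript, and its answer updates only one factor.

For fixed locations, the conditional mean of $f$ is continuous in the readings, so the hypothesis holds throughout their support. Hence $b_i=\mathbb E_0[f(X_i)\mid\text{transcript}]$ satisfies $|b_i|\le\beta$. The likelihood ratio of the transcript is $\prod_i(1+sY_ib_i)$.

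For $|x|\le\beta$, we have $(1+x)^2\le(1+2\beta^2)(1+2x)$. Conditional independence gives

$$\mathbb E_0\prod_i(1+2sY_ib_i)=\mathbb E_0\prod_i\big(1+2sY_if(X_i)\big)=1 .$$

The likelihood ratio therefore has second moment at most $e^{2m\beta^2}$. The transcript laws under $\mathbb P_{1}$ and $\mathbb P_{-1}$ are each within total variation $\chi/2$ of the law under $\mathbb P_0$. Their minimum has mass at least $1-\chi$. Integrate the inequality

$$\tfrac12\big(\|\widehat f-f\|_\mu^q+\|\widehat f+f\|_\mu^q\big)\ge\|f\|_\mu^q,\qquad q=1,2,$$

against that minimum. ∎

## B LOWER BOUNDS

Throughout this appendix, $\mu$ is Gaussian.

### B.1 Localized decomposition and the sample term

Take the vectors in (H2), and let $G=(\langle\zeta_i,\Sigma\zeta_j\rangle)_{i,j}$. With $Z'\sim N(0,I_k)$ independent of everything else, define

$$Z=(\langle X,\zeta_j\rangle)_{j\le k}+(I-G)^{1/2}Z',\qquad X'=X-\sum_jZ_j\varphi_j .\tag{B.1}$$

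Then $Z\sim N(0,I_k)$ and $\operatorname{Cov}(X(t),Z_j)=\varphi_j(t)$. Thus $X'$ is independent of $Z$.

It follows that $\Sigma\succeq\sum_j\varphi_j\otimes\varphi_j$. The $\varphi_j$ are orthogonal, so $\lambda_k\ge k^{-\tau}/B$. Condition (H1) gives $\Sigma\preceq\Lambda$, hence $\lambda_k\le Ak^{-\tau}$.

Theorem 1 of Anonymous (2026) applies to any known centered Gaussian law with such an envelope. For complete iid inputs and unit Gaussian label noise, it bounds the squared and norm risks over $\mathcal F$ below by $cL^{-(\tau+1)}$ and $cL^{-(\tau+1)/2}$. A learner with complete inputs can simulate all readings, so these bounds hold for $\mathsf{ad}$.

### B.2 Proof of Lemma 3

Use (B.1) with $k=2d$. Put $\theta=1/(36B^2)$, and define $\omega>0$ by $e^{-\omega^2/2}=\theta$. Let $\eta=\omega\sum_j\varphi_j/\|\varphi_j\|_H^2$. Then $\langle\eta,\varphi_j\rangle=\omega$ and $\|\eta\|_H^2\le\omega^2Bk^{\tau+1}$. Expanding the product over $j$ gives

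$$e^{i\langle\eta,X\rangle}=e^{i\langle\eta,X'\rangle}\sum_{S\subseteq[k]}\theta^{k-|S|}\prod_{j\in S}(e^{i\omega Z_j}-\theta).\tag{B.2}$$

Let $F$ be the part of the right side with $|S|>d$.

For a list of at most $d$ locations, $U_T$ is a function of $X'$, the reading noise and at most $d$ coordinates of $Z$. Every summand of $F$ contains a centered factor belonging to some other coordinate. Hence $\mathbb E[F\mid U_T]=0$. The reading noise is independent of $(X,Z)$, so $g(X)=\mathbb E[F\mid X]$ also satisfies $\mathbb E[g(X)\mid U_T]=0$.

The omitted part of (B.2) equals

$$\sum_{|S|\le d}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\theta^{k-|S'|}\exp\Big(i\langle\eta,X\rangle-i\omega\sum_{j\notin S'}Z_j\Big).$$

It has at most $3^k=9^d$ terms, each with a coefficient of modulus at most $\theta^d$. Conditioning on $X$ replaces $Z_j$ by $\langle X,\zeta_j\rangle$ and multiplies each term by a number in $(0,1]$. Thus $g$ has a version on all of $H$ of the form

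$$g(x)=e^{i\langle\eta,x\rangle}-\sum_lc_le^{i\langle\eta_l,x\rangle},\qquad\sum_l|c_l|\le(4B^2)^{-d},\qquad\|\eta_l\|_H\le\|\eta\|_H+2d\,\omega B^{2d}.$$

Consequently $3/4\le|g|\le5/4$ and $\operatorname{Lip}(g)\le2\|\eta\|_H+\omega\le Cd^{(\tau+1)/2}$. Either the real or the imaginary part of $g$ has $L^2(\mu)$ norm at least $1/2$. Dividing that part by $\max\{C,2\}\,d^{(\tau+1)/2}$ gives the required $f$. ∎

Lemma A.1 with $\beta=0$ now gives the second term of (1), for both losses.

### B.3 The noise term

Let $\sigma>0$, let $w=\Sigma\zeta$ have unit norm in $H$, and put $s_w=\langle\zeta,\Sigma\zeta\rangle$. The variable $Z=\langle X,\zeta\rangle/s_w$ has variance $1/s_w$ and is independent of $X-Zw$. Given $X-Zw$ and $U_T$, it is Gaussian with precision $s_w+\sigma^{-2}\sum_{t\in T}w(t)^2$. For every $\eta\in H$ and every list of at most $d$ locations, it follows that

$$\big|\mathbb E[e^{i\langle\eta,X\rangle}\mid U_T]\big|\le\exp\Big\{-\frac{\langle\eta,w\rangle^2}{2(s_w+d\|w\|_\infty^2/\sigma^2)}\Big\}.\tag{B.3}$$

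Take $w$ to be a leading eigenfunction, which is continuous. Let $f(x)=\omega^{-1}\sin(\omega\langle x,w\rangle)$ with $\omega^2=CdL/\sigma^2$. Since $d/\sigma^2\ge1$, a sufficiently large $C=C(\mu)$ ensures that $f\in\mathcal F$ and that Lemma A.1 applies with $\beta=(m+2)^{-2}$. Then $\chi<1/2$, and

$$\|f\|_\mu^2=\frac{1-e^{-2\omega^2\lambda_1}}{2\omega^2}\ge\frac{c\,\sigma^2}{dL}.$$

The largest of the three terms in (1) is at least $r/3$. This proves the lower bounds of Theorem 1.

### B.4 The exact constant

A single sine loses a factor two. We recover it by using many directions.

**Lemma B.1.** *For every $\epsilon>0$, there are $k$ and a real trigonometric polynomial $h$ on $(\mathbb R/2\pi\mathbb Z)^k$ that is 1-Lipschitz, has mean zero and has mean square at least $1-\epsilon$.*

*Proof.* Let $p(z)=\sqrt{2/k}\sum_j\sin z_j$ and $b(z)=k^{-1}\sum_j\cos2z_j$. Then $|\nabla p|^2=1+b$ and $|\nabla b|\le2/\sqrt k$. Clip $p$ to $[-k^{1/4},k^{1/4}]$ and divide by $\sqrt{1+|b|}$. The resulting function $h_k$ is odd and has Lipschitz constant at most $1+k^{-1/4}$.

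For uniform $z$, the central limit theorem and the law of large numbers show that $h_k(z)$ converges in law to $N(0,1)$. Hence $\liminf\mathbb Eh_k^2\ge1$. Take $k$ large, divide by $1+k^{-1/4}$, and convolve with a product Fejér kernel of sufficiently high order. ∎

Fix $\epsilon$, take $h$ from the lemma, and take $w_1,\dots,w_k$ from (H3). Define

$$f(x)=\omega^{-1}h(\omega\langle x,w_1\rangle,\dots,\omega\langle x,w_k\rangle),\qquad\omega^2=(1+\epsilon)^4dL/\sigma^2 .$$

The hypotheses of Theorem 2 force $m,d,\omega\to\infty$. Thus $f\in\mathcal F$ eventually. The scores $\langle X,w_j\rangle$ form a nondegenerate Gaussian vector, because $\Sigma$ is injective on its range. Hence $\omega^2\|f\|_\mu^2$ tends to the mean square of $h$.

Each frequency of $f$ has the form $\eta=\omega\sum_jl_jw_j$ with $l\in\mathbb Z^k\setminus\{0\}$. Apply (B.3) with some $w_j$ for which $l_j\ne0$. Eventually $s_{w_j}+d\|w_j\|_\infty^2/\sigma^2\le(1+\epsilon)^3d/\sigma^2$. Summing over the finitely many frequencies shows that Lemma A.1 applies with $\beta=C_h(m+2)^{-(1+\epsilon)/2}$. Then $\chi\to0$, so

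$$\liminf\frac{dL}{\sigma^2}\,Q^{\mathsf{ad}}\ge\frac{1-\epsilon}{(1+\epsilon)^4}.$$

The same lemma gives the square-root bound for $R^{\mathsf{ad}}$. Letting $\epsilon\downarrow0$ proves the lower bounds of Theorem 2.

## C POISSON COMPARISON AND STABILITY

### C.1 Three known facts

Here $Z$ denotes an independent standard Gaussian vector.

**(F1)** (Brascamp and Lieb, 1976.) If a law has a log-concave density with respect to $N(0,\Gamma)$, then $\operatorname{Var}(g)\le\mathbb E\langle\Gamma\nabla g,\nabla g\rangle$ for Lipschitz $g$. In particular, its covariance is at most $\Gamma$.

**(F2)** If $X$ has such a law, $g$ is bounded and $O_w=wX+\sqrt wZ$, then for $w>0$,

$$\frac{d}{dw}\mathbb E\big(\mathbb E[g(X)\mid O_w]\big)^2=\mathbb E\,\big|\operatorname{Cov}(g(X),X\mid O_w)\big|^2 .$$

This is the usual filtering identity. It follows from Klartag and Putterman (2021, Lemma 2.1 and Proposition 2.3) with $s=1/w$.

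**(F3)** (Klartag and Putterman, 2021, Theorem 2.4.) Let $X$ have a log-concave density, let $g\ne0$ belong to the Sobolev space $H^1$ of its law, and put $q(s)=\mathbb E(\mathbb E[g(X)\mid X+\sqrt sZ])^2$. Then $\log q$ is convex on $[0,\infty)$. If $\mathbb Eg(X)^2\le1$, this implies

$$q(s)\ge q(s/\kappa)^\kappa,\qquad\kappa\ge1.\tag{C.1}$$

Inequality (C.1) extends to the whole unit ball of $L^2$ by density. It also holds for log-concave laws supported on a subspace, since the noise orthogonal to that subspace carries no information.

### C.2 Proof of Lemma 4

For a positive semidefinite matrix $J$, put $O_J=JX+J^{1/2}Z$ and

$$\Psi(J)=\mathbb E\big(\mathbb E[g(X)\mid O_J]\big)^2,\qquad c_J=\operatorname{Cov}(g(X),X\mid O_J),\qquad\mathcal I(J)=\mathbb E|c_J|^2 .$$

Given $O_J=y$, the posterior is proportional to $e^{y\cdot x-x^\top Jx/2}\nu(dx)$. An observation $MX+Z'$ with standard Gaussian noise is therefore equivalent to $O_{M^\top M}$. Combining observations with independent noises adds their matrices.

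By (F1), the posterior covariance is at most $(\Lambda_N^{-1}+J)^{-1}$, so $c_J$ is uniformly bounded. Posterior moments are continuous in $(J,y)$. Dominated convergence shows that $\Psi$ and $\mathcal I$ are bounded and continuous. Applying (F2) conditionally on $O_J$ gives

$$\frac d{dw}\Psi(J+wI)=\mathcal I(J+wI).\tag{C.2}$$

**One additional reading.** Write $\phi_t=(e_j(t))_{j\le N}$, so that $\int\phi_t\phi_t^\top d\rho=I$. A reading $U$ at $t$ adds the matrix $J_t=\phi_t\phi_t^\top/\sigma^2$.

Suppose $J\succeq wI$ with $w>0$. Summation by parts and the bound on $\sum_{j\le N}e_j(t)^2$ give

$$\operatorname{Var}(U\mid O_J)\le\sigma^2+\sum_{j\le N}\frac{e_j(t)^2}{w+j^\tau/A}\le\sigma^2+A\int_0^\infty\frac{dx}{w+x^\tau/A}=n'(w).$$

The increment $\Psi(J+J_t)-\Psi(J)$ is the expected variance, given $O_J$, of $\mathbb E[g(X)\mid O_J,U]$. The conditional covariance of this variable with $U$ is $\phi_t\cdot c_J$. By conditional Cauchy–Schwarz, the increment is at least $\mathbb E(\phi_t\cdot c_J)^2/n'(w)$. Integrating in $t$ yields

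$$\int\{\Psi(J+J_t)-\Psi(J)\}\,d\rho(t)\ge\frac{\mathcal I(J)}{n'(w)}.\tag{C.3}$$

**Interpolation.** Let $G_s$ be the sum of $J_t$ over a Poisson process of intensity $s\rho$, and put $F(w,s)=\mathbb E\Psi(wI+G_s)$. This function is continuous on $[0,\infty)^2$. By (C.2) and termwise differentiation of the Poisson series, it has continuous partial derivatives

$$\partial_wF=\mathbb E\,\mathcal I(wI+G_s),\qquad\partial_sF=\mathbb E\int\{\Psi(wI+G_s+J_t)-\Psi(wI+G_s)\}\,d\rho(t).$$

Inequality (C.3) gives $\partial_wF\le n'(w)\,\partial_sF$. Hence $w\mapsto F(w,n(u)-n(w))$ is nonincreasing on $[0,u]$. Comparing its endpoints gives $\mathbb E\Psi(G_{n(u)})\ge\Psi(uI)$, as claimed. ∎

### C.3 Proof of Proposition 5

By homogeneity, assume $\|g\|_\nu=1$. We may also assume $\|\nabla g\|_\nu^2\le E$, since otherwise (2) is immediate. Let $P(s)$ denote $\mathbb E(\Pi g)^2$ when the reading noise has variance $s$. We must show that $P(\sigma^2)\ge1/K$.

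Applying (F1) to the posterior given $X+\sqrt sZ$ yields $q(s)\ge1-sE$. By (C.1), $q(s)\ge(1-sE/\kappa)^\kappa$ for all large $\kappa$. Therefore

$$q(s)\ge e^{-sE}.\tag{C.4}$$

Put $a=\epsilon/10$, $b=a^2d/4$ and

$$v(s)=\frac{s}{(1-2a)d}+\Big(\frac{A_1}{ad}\Big)^\tau .$$

Choose $C_\epsilon\ge2(A_1/a)^\tau$ so large that the hypotheses imply $ab\ge1$ and $Ev(0)\le ab$.

**Removing the Poisson number.** At noise variance $s>0$, the choice $u=1/v(s)$ gives $n(u)\le(1-a)d$. By Chernoff's bound, the Poisson number exceeds $d$ with probability at most $e^{d(a+\log(1-a))}\le e^{-2b}$. The second moment of a conditional mean increases when readings are added, and it never exceeds $\|g\|_\nu^2=1$. Lemma 4 and (C.4) thus give $P(s)\ge e^{-Ev(s)}-e^{-2b}$. In particular,

$$P(s)\ge\tfrac12e^{-Ev(s)}\qquad\text{whenever }Ev(s)\le b.\tag{C.5}$$

**Larger noise.** Suppose $Ev(\sigma^2)>b$, and choose $\kappa>1$ with $Ev(\sigma^2/\kappa)=b$. Since $v$ is affine,

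$$\kappa(1-a)b\le\kappa\big(b-Ev(0)\big)\le Ev(\sigma^2).$$

For fixed locations, the vector $X_T$ of exact point values is log-concave. Apply (C.1) to this vector and the function $\mathbb E[g(X)\mid X_T]$. Averaging over the locations and using Jensen's inequality gives $P(\sigma^2)\ge P(\sigma^2/\kappa)^\kappa$. By (C.5) and $ab\ge1$, the right side is at least $e^{-(1+a)b\kappa}$.

In both cases,

$$P(\sigma^2)\ge\tfrac12\exp\Big\{-\frac{1+a}{1-a}\,Ev(\sigma^2)\Big\}\ge\frac1K,$$

because $(1+a)/\{(1-a)(1-2a)\}\le1+\epsilon$. ∎

## D ESTIMATOR AND COMPLETION OF THE THEOREMS

Unlabelled constants in this appendix depend only on $\tau,A$.

### D.1 An approximation space

**Lemma D.1.** *For dominated $\nu$ and $E'>0$, there is a subspace of $L^2(\nu)$ of dimension at most $D=\exp\{C_0(E')^{1/(\tau+1)}\}$ that approximates every $f\in\mathcal F$ with squared error at most $1/E'$.*

*Proof.* Let $G\sim N(0,\Lambda_N)$. Caffarelli's (2000) contraction theorem states that a law with a log-concave density relative to a nondegenerate Gaussian is the image of that Gaussian under a Euclidean 1-Lipschitz map. Thus $S(G)\sim\nu$ for some such map $S$.

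We apply the Hermite argument of Anonymous (2026, Section 4.3) to $f\circ S$. Put $\ell_\alpha=\sum_j\alpha_jj^\tau/A$. The Hermite coefficients satisfy $\sum_\alpha\ell_\alpha c_\alpha^2=\mathbb E|\nabla(f\circ S)(G)|^2\le1$. Keeping the indices with $\ell_\alpha\le E'$ leaves squared error at most $1/E'$. For every $t>0$, the number of these indices is at most

$$e^{tE'}\prod_j(1-e^{-tj^\tau/A})^{-1}\le e^{tE'}\prod_j\Big(1+\frac A{tj^\tau}\Big)\le\exp(tE'+Ct^{-1/\tau}).$$

Choose $t=(E')^{-\tau/(\tau+1)}$. Finally, take conditional expectations of the retained polynomials given $S(G)$. This increases neither the dimension nor the error. ∎

### D.2 Estimation with an approximate input law

**Lemma D.2.** *Let $\sigma>0$, and let a dominated law $\nu$ satisfy (2) with parameters $E,K$. Fix $E',M>0$. There is an estimator, constructed without knowledge of $\mu$, with the following property. Suppose $X\sim\mu$ and $\widetilde X\sim\nu$ can be coupled with $\mathbb E\|X-\widetilde X\|_H^2\le\delta^2$. Put $\delta_1=\delta(1+\sqrt d/\sigma)$. Then, in experiment $\mathsf{iid}$, every $f\in\mathcal F$ and every admissible label law satisfy*

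$$\big(\mathbb E\|\widehat f-f\|_\mu^2\big)^{1/2}\le\Big(\frac1E+\frac1{E'}\Big)^{1/2}+2\delta+\sqrt D\,\Big\{\frac KM+M\delta_1+\sqrt{\frac{2(K+M^2\delta_1)}m}\Big\}.\tag{D.1}$$

*Proof.* **Dual statistics.** By (2), the map $(E^{-1/2}\nabla g,K^{1/2}\Pi g)\mapsto g$ is a well-defined linear contraction from a subspace of $L^2(\nu;\mathbb R^N)\oplus L^2(W)$ into $L^2(\nu)$. Extend it by continuity, and by zero on the orthogonal complement. This gives contractions $S_1,S_2$ such that

$$g=E^{-1/2}S_1\nabla g+K^{1/2}S_2\Pi g$$

for every bounded Lipschitz $g$.

Let $(h_l)$ be an orthonormal basis of the space in Lemma D.1. Choose Borel versions of $\psi_l=K^{1/2}S_2^*h_l$, so that $\mathbb E_\nu\psi_l(W)^2\le K$. The numbers $c_l=\mathbb E_\nu[f(\widetilde X)\psi_l(W)]$ satisfy

$$\langle f,h_l\rangle_\nu-c_l=E^{-1/2}\langle S_1\nabla f,h_l\rangle_\nu .$$

Bessel's inequality and Lemma D.1 give $\|f-\sum_lc_lh_l\|_\nu^2\le1/E+1/E'$.

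**Coefficient estimates.** Let $\bar\psi_l$ be $\psi_l$ clipped to $[-M,M]$. With $W_i$ the locations and readings of field $i$, set

$$\widehat c_l=\frac1m\sum_iY_i\bar\psi_l(W_i).$$

Since $|\psi_l-\bar\psi_l|\le\psi_l^2/M$, clipping changes $c_l$ by at most $K/M$.

Now read the two coupled fields at the same random locations. Given the fields and locations, the two reading laws are within total variation $|X_T-\widetilde X_T|/(2\sigma)$. The mean of this bound is at most $\sqrt d\,\delta/(2\sigma)$. As $f\in\mathcal F$, we obtain

$$\big|\mathbb E_\mu[f\bar\psi_l]-\mathbb E_\nu[f\bar\psi_l]\big|\le M\delta_1,\qquad\mathbb E_\mu\bar\psi_l^2\le K+M^2\delta_1 .$$

Also $\mathbb E[Y_i^2\mid X_i,W_i]\le2$. The root mean square of $\widehat c_l-c_l$ is therefore at most the expression in braces in (D.1).

**Projection.** The restrictions of $\mathcal F$ to $\operatorname{supp}\nu$ form a convex subset of $L^2(\nu)$, which is compact by Arzelà–Ascoli. Project $\sum_l\widehat c_lh_l$ onto this set, obtaining $f_*$. The projection does not increase the distance to $f$. Define $\widehat f(x)$ by clipping

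$$\inf_{y\in\operatorname{supp}\nu}\{f_*(y)+\|x-y\|_H\}$$

to $[-1,1]$. This is an extension of $f_*$ in $\mathcal F$. It is jointly Borel in the data and $x$, since evaluations on the support are continuous on the compact set and the infimum may be taken over a countable dense subset.

The difference $\widehat f-f$ is 2-Lipschitz, so $\|\widehat f-f\|_\mu\le\|\widehat f-f\|_\nu+2\delta$. The triangle inequality gives (D.1). ∎

### D.3 Proof of Theorem 6 and the upper bounds of Theorem 1

**Reductions.** Discard readings if necessary so that $d\le\lceil L^\tau\rceil$. Add independent Gaussian noise if necessary so that $\sigma^2\ge L^{-\tau}$. These steps increase $r$ by at most a factor three and ensure $\delta_1\le3L^\tau\delta$. If $m$ or $d$ is below any fixed threshold, then $r$ is bounded below and the zero estimator suffices. We may therefore assume that both are large.

**Choice of $\nu$.** We construct a dominated law whose coupling distance from $\mu$ satisfies

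$$\mathbb E\delta^2\le Cm^{-b},\qquad b=\min\{1/4,(\tau-1)/6\}.\tag{D.2}$$

Let $N=\lceil m^{1/6}\rceil$. By (F1), $\sum_{j>N}\mathbb E\langle X,e_j\rangle^2\le CN^{1-\tau}$. In case 1, the law of the first $N$ coefficients therefore works.

In case 2, let $\Sigma_N$ be the leading block of $\Sigma$. Define $\widehat S_{jl}$ by averaging $U_{i1}U_{i2}e_j(T_{i1})e_l(T_{i2})$ over the first $\lfloor m/2\rfloor$ records. This is unbiased for $(\Sigma_N)_{jl}$. Since $\Sigma\preceq\Lambda$,

$$\operatorname{Var}X(t)\le\sum_jAj^{-\tau}e_j(t)^2\le C\qquad\text{for almost every }t.$$

Gaussian fourth moments give $\operatorname{Var}\widehat S_{jl}\le C/m$.

Fix a finite $1/m$-net, in Frobenius norm, of the set of matrices $\{S:0\prec S\preceq\Lambda_N\}$, with its elements in that set. Let $\widetilde S$ be the first net element nearest to $\widehat S$. Then $\nu=N(0,\widetilde S)$ is dominated, and $\mathbb E\|\widetilde S-\Sigma_N\|_F\le CN/\sqrt m$.

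Couple the first $N$ coordinates through one standard Gaussian vector. The inequality of Powers and Størmer (1970) bounds $\|\widetilde S^{1/2}-\Sigma_N^{1/2}\|_F^2$ by the trace norm of $\widetilde S-\Sigma_N$. That norm is at most $\sqrt N$ times the Frobenius norm. Hence

$$\mathbb E\delta^2\le C\big(N^{3/2}m^{-1/2}+N^{1-\tau}\big),$$

which proves (D.2). Lemma D.2 is then applied conditionally, to the remaining records. Only finitely many laws $\nu$ occur, so the combined estimator is measurable.

**Tuning.** Let $\alpha=b/6$, $\epsilon=1$, $M=m^{2\alpha}$ and $E=E'=c/r$. Definition (1) gives

$$E\le cd^{\tau+1},\qquad E\le cL^{\tau+1},\qquad E\sigma^2/d\le cL .$$

A weighted geometric mean of the first two bounds gives $Ed^{-\tau}\le cL$. For small enough $c$, Proposition 5 therefore applies with $K\le2(m+2)^\alpha$, and $D\le(m+2)^\alpha$. Squaring (D.1) and using (D.2) yields

$$\mathbb E\|\widehat f-f\|_\mu^2\le Cr+CL^{2\tau}\big(m^{-\alpha}+m^{5\alpha-b}+m^{5\alpha-1}\big)\le C'r .$$

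This proves Theorem 6. Jensen's inequality gives the norm bound, and Appendix B then completes Theorem 1. ∎

### D.4 Upper bounds of Theorem 2

Fix $0<\epsilon<1/2$, and set $E=(1-2\epsilon)dL/\sigma^2$ and $E'=E/\epsilon$. The hypotheses state that $E=o(d^{\tau+1})$ and $E=o(L^{\tau+1})$. As above, $Ed^{-\tau}=o(L)$. Eventually Proposition 5 applies with $K\le m^{1-\epsilon}$, while $D=m^{o(1)}$.

Take $M=m^2$. Let $\nu$ be the law of the first $N$ coefficients, with $N$ so large that $\delta_1\le m^{-4}$. The terms of (D.1) after the first sum to at most $m^{-\epsilon/2+o(1)}$, which is $o(E^{-1/2})$. Therefore

$$\limsup\frac{dL}{\sigma^2}\,Q^{\mathsf{iid}}\le\frac{1+\epsilon}{1-2\epsilon}.$$

Let $\epsilon\downarrow0$, and use Jensen's inequality for the norm risk. With Appendix B.4, this proves Theorem 2. ∎

### D.5 Proof of Corollary 7

For the upper bound, take $\widehat f$ from Theorem 1 and predict $\mathbb E[\widehat f(X)\mid V]$, holding the training data fixed. The loss is at most

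$$\|\widehat f-f\|_\mu^2+\mathbb E\operatorname{Var}(f(X)\mid V).$$

The Gaussian Poincaré inequality bounds the last term by $\gamma$.

For the lower bound, clip any predictor $h$ to $[-1,1]$. By Jensen's inequality, the estimator $x\mapsto\mathbb E[h(V)\mid X=x]$ has no larger loss. Theorem 1 then gives the lower bound $cr$.

Next, let $w$ be a unit vector and put $s=\operatorname{Var}(\langle X,w\rangle\mid V)$. Equation (I.10.6) of Anonymous (2026) states that

$$\mathbb E\operatorname{Var}(\sin\langle X,w\rangle\mid V)\ge(1-e^{-s})/2 .$$

Maximizing over $w$ and using $\gamma\le\lambda_1$ gives the lower bound $c\gamma$. ∎

## E VERIFICATION OF THE EXAMPLES

In both families $\rho$ is Lebesgue measure and the sample paths are continuous.

### E.1 Periodic Matérn fields

Order the real Fourier basis by frequency. Its elements are bounded by $\sqrt2$, and the eigenvalues have order $j^{-2s/p}$. This gives (H1).

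For (H2), put $h=1/\lceil k^{1/p}\rceil$. Place $k$ copies $b_j$ of a fixed smooth bump, rescaled and normalized in $H$, in disjoint cubes of side $h$. For integers $l\ge0$, disjointness gives the Sobolev bound

$$\Big\|\sum_jz_jb_j\Big\|_{H^l}\le C_lh^{-l}|z| .$$

Interpolation extends it to all real $l\ge0$. Set $\varphi_j=ch^sb_j$ and $\zeta_j=(I-\Delta)^s\varphi_j$. The bound at $l=s$ gives the Gram condition for small $c$. Moreover $\|\varphi_j\|_H^2\asymp k^{-\tau}$, and the bound at $l=2s$ gives $\|\zeta_j\|_H\le Ck^{\tau/2}$. Thus (H2) holds.

### E.2 Elliptic Gaussian curves

Comparison of quadratic forms gives $\Sigma\preceq a_{\min}^{-1}(-\Delta)^{-1}$, with Dirichlet boundary conditions. Hence (H1) holds in the sine basis.

Divide $[0,1]$ into $k$ equal cells. In one cell, let $b_1,b_2$ be the tents of height one on its two halves. Put $g=b_1-\kappa b_2$, where $\kappa$ is chosen so that $\int g/a=0$. Then $a_{\min}/a_{\max}\le\kappa\le a_{\max}/a_{\min}$.

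The function $\varphi(t)=\int_0^tg/a$ vanishes outside the open cell, and $\varphi=\Sigma\zeta$ for $\zeta=-g'$. We have $\langle\zeta,\varphi\rangle=\int g^2/a\asymp1/k$ and $\|\zeta\|_H^2\asymp k$. Rescale so that $\langle\zeta,\varphi\rangle=1$. Then $\|\zeta\|_H\asymp k$ and $\|\varphi\|_H\ge1/\|\zeta\|_H$. Doing this in every cell proves (H2), with Gram matrix $I_k$.

**Noiseless labels.** Take $k=d+1$, let $\Phi$ be the standard normal distribution function, and define

$$f(x)=ck^{-3/2}\sin\Big(2\pi\sum_{j\le k}\Phi(\langle x,\zeta_j\rangle)\Big).$$

The $\zeta_j$ are orthogonal and have norms of order $k$, so $f\in\mathcal F$ for small $c$.

For any $d$ locations, some $\varphi_j$ vanishes at all of them. The uniform variable $\Phi(\langle X,\zeta_j\rangle)$ is then independent of the readings and the other scores jointly. Thus $f(X)$ is symmetric and independent of the readings. In experiment $\mathsf{iid}$, the targets $f$ and $-f$ give identical data laws with noiseless labels. Since $\|f\|_\mu^2=c^2k^{-3}/2$, the floor $d^{-3}$ follows.

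### E.3 Flat directions

In both families, the uniform closure of the range of $\Sigma$ contains every continuous function with compact support in the open unit cube. For Matérn fields, the range contains all smooth periodic functions. For elliptic curves, the range is dense in $H_0^1(0,1)$, whose norm controls the sup norm.

Take $k$ distinct Rademacher functions of the first coordinate. Approximate them in $H$ by compactly supported continuous functions bounded by one. Then approximate those uniformly by elements of the range. The Gram matrix tends to $I_k$, so Gram–Schmidt produces orthonormal elements of the range whose sup norms are eventually at most $1+\epsilon$. This proves (H3). ∎
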